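\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LS}{\mathcal{L}_S}
\allowdisplaybreaks

\begin{document}
\title{\Large The Price of Reusing Particles in\\ Stochastic Particle Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic particle gradient descent (SPGD), introduced by Nitanda and Suzuki, learns an infinite ensemble by composing transport maps. Each iteration estimates one margin, either from fresh particles or from a single set of $M$ particles kept throughout training. We determine the worst-case cost of the second choice. For $T$ iterations with learning rate $\eta$ and $\eta T\gtrsim\log T$, we construct a two-layer network problem on which the infinite ensemble attains nearly perfect margins \emph{whatever} estimates it is given. One fresh particle per iteration therefore suffices. Yet with $M\le c\,\eta T^2$ reused particles, the trained ensemble misclassifies almost all training examples. The threshold is sharp: for any smooth base classifier in any dimension, the reused particles represent the infinite ensemble of their own transport map with error $O(\sqrt{\eta T^2/M})$. This rate is optimal up to the square root of a logarithm. If the margins are rounded to $B\gtrsim\log T$ bits, the threshold is of order $T\min\{B,\eta T\}$.
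\end{abstract}

\section{Introduction}
An infinite ensemble classifies an input by averaging base classifiers over a probability measure on their parameters. Nitanda and Suzuki \cite{ns} proposed to learn this measure by \emph{stochastic particle gradient descent} (SPGD). The method stacks one residual layer per iteration, and the resulting network transports an initial distribution $\mu_0$ to the learned one. They proved that the ideal method converges at the rate of nonconvex stochastic gradient descent (SGD).

The ideal method needs the exact margin of the current ensemble on the sampled example, so \cite{ns} gives two implementations. Algorithm 2 of that paper estimates the margin by sending fresh samples of $\mu_0$ through the network built so far. Algorithm 3 draws $M$ samples, called \emph{seeds}, once and reuses them. The latter is the one used in the experiments, and it coincides with SGD on an ensemble of $M$ members. The convergence theorem in \cite{ns} is stated for the ideal method, which leaves open how far guarantees for the infinite ensemble extend to the implementations.

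With resampling, Hoeffding's inequality shows that $O(\delta^{-2}\log T)$ particles per iteration make all $T$ estimates accurate to $\delta$. Without resampling, the network depends on the seeds, so their images need not be a fair sample of its output. One could hope that this dependence is harmless. The loss is convex, the layers are diffeomorphisms close to the identity, the examples arrive in random order, and a seed affects each step only through an average.

We show that the dependence can destroy the method, and we find the number of seeds at which it stops doing so. The failure occurs on a problem where the infinite ensemble succeeds even if all its margin estimates are chosen by an adversary. The network built by Algorithm 3 then sends almost every particle to a good classifier, except for the seeds on which it was trained.

\subsection*{Contributions}
\begin{itemize}
\item We separate the two implementations. On a two-layer network with two trainable weights per neuron and Gaussian initialization, one fresh particle per iteration suffices, whereas $\Omega(\eta T^2)$ reused particles are necessary (Theorem \ref{thm:sep}). In particular, reuse can require more samples of $\mu_0$ than resampling consumes during the entire run.
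\item We prove a matching upper bound that is free of the dimension and assumes no stability of the dynamics (Theorem \ref{thm:up}). Above the threshold, we determine the worst-case error up to the square root of a logarithm (Theorem \ref{thm:gap}). Both bounds account for the precision of the margins.
\item As consequences, guarantees that tolerate small margin errors transfer to polynomially many reused particles, and so does the convergence rate of \cite{ns} (Corollaries \ref{cor:transfer} and \ref{cor:rate}).
\end{itemize}

\subsection*{Related Work}
Finite ensembles are usually compared with the \emph{ideal} trajectory, a problem known as propagation of chaos. The general bounds need a number of particles exponential in the training time $\eta T$ \cite{mmn,mmm}. Glasgow, Wu and Bruna \cite{gwb} obtain polynomial bounds under local convexity and stability conditions. Glasgow and Bruna \cite{gb} obtain bounds uniform in time from a convergence rate for the limiting dynamics. In the other direction, Wang and Yang \cite{wy} give a network that needs width exponential in a power of $1/\epsilon$ to stay within $\epsilon$ of its limiting predictions throughout training. There a small sampling imbalance is amplified, and the finite network fits earlier than its limit. Our lower bound holds even when the success of the infinite ensemble is immune to all margin errors. On such problems we show that the true complexity is polynomial, and we find its order. We know of no earlier separation between SPGD with and without resampling.

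Our arguments view the seeds as a sample subjected to adaptive queries, as in adaptive data analysis \cite{dwork,hu}. The upper bound is a metric version of the description-length argument of \cite{dwork}. It is folklore in that area that the digits of one precise empirical mean can reveal a sample. Abbe et al.\ \cite{abbe} use a related extraction to simulate learning algorithms with precise minibatch gradients. Storing a sample in the iterates is also a known way to make gradient descent overfit its \emph{data} \cite{akl,ssk}. The count $T\cdot\eta T$ parallels the product of weights and depth in VC-dimension bounds \cite{ks,bhlm}. What is new here is that unmodified SPGD, with a convex loss and a random order of examples, performs such an extraction on its own initialization, and does so at the largest rate that smoothness allows.

\section{Infinite Ensembles and Reused Particles}
Let $h(\theta,x)\in[-1,1]$ be a base classifier with parameter $\theta\in\R^d$. We write $\mu(f)=\int f\,d\mu$, and $h_\mu(x)=\mu(h(\cdot,x))$ for the ensemble defined by a probability measure $\mu$. The training set $S=\{(x_j,y_j)\}_{j=1}^N$ has labels in $\{-1,1\}$ and may contain repetitions. Put
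\[
f_j(\theta)=y_jh(\theta,x_j),\qquad \LS(\mu)=\frac1N\sum_{j=1}^N l(-\mu(f_j)),\qquad \lambda(g)=l'(-g).
\]
Thus $\mu(f_j)$ is the margin on the $j$-th example.

\begin{assumption}[Smoothness and boundedness]\label{ass}
The loss $l$ is $\mathcal C^2$, with $l'>0$ and $l''>0$ on $[-1,1]$. The classifier $h$ is $\mathcal C^2$ in $\theta$, with $\|\nabla_\theta h\|_2\le H$ and $\|\nabla^2_\theta h\|_{\rm op}\le H$.
\end{assumption}

This is Assumption 3 of \cite{ns} for a strictly convex increasing loss, such as the exponential or logistic loss. We keep it throughout. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\lambda$ on $[-1,1]$, and let $\Lambda$ be the maximum of $|\lambda'|$ there. Our lower bounds use only the following models.

\begin{example}[Planar two-layer network]\label{ex}
Let $d=2$ and $\mu_0=\mathcal N(0,I_2)$. An input $x=(\omega,\zeta)\in\R^2\times\R$ consists of a direction with $\|\omega\|_2^2\le2$ and an offset, and
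\[
h(\theta,x)=\sigma(\theta^\top\omega+\zeta).
\]
The activation $\sigma$ is odd and $\mathcal C^\infty$, with $|\sigma|,|\sigma'|,|\sigma''|\le1$. One can take $H=2$.
\end{example}

Let $j_0,\dots,j_{T-1}$ be independent uniform indices in $\{1,\dots,N\}$. A sequence of margin estimates $g\in[-1,1]^T$ defines the transport maps
\begin{equation}\label{eq:map}
\phi_0^g=id,\qquad \phi^g_{k+1}=\bigl(id+\eta\lambda(g_k)\nabla f_{j_k}\bigr)\circ\phi_k^g,
\end{equation}
and the measures $\mu_k^g=(\phi_k^g)_\sharp\mu_0$. Algorithms 1--3 of \cite{ns} are three ways of choosing $g$.
\begin{itemize}
\item \emph{Ideal SPGD} takes $g_k=\mu_k^g(f_{j_k})$.
\item \emph{Resampled SPGD} averages $f_{j_k}\circ\phi_k^g$ over fresh samples of $\mu_0$.
\item \emph{Fixed-seed SPGD} takes $g_k=\hat\mu_k(f_{j_k})$ and returns $\hat\mu_T$. Here $\hat\mu_0$ is the empirical measure of $M$ independent seeds from $\mu_0$, and $\hat\mu_k=(\phi_k^g)_\sharp\hat\mu_0$.
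\end{itemize}
In fixed-seed SPGD we allow $g_k$ to be rounded to the nearest multiple of $2^{-B}$, where $B\in\{1,2,\dots,\infty\}$. The original algorithm has $B=\infty$.

A fixed-seed run defines both a finite ensemble $\hat\mu_k$ and an infinite ensemble $\mu_k=\mu_k^g$. We call
\[
\Delta_k(x)=|h_{\hat\mu_k}(x)-h_{\mu_k}(x)|
\]
the \emph{seed gap}. It would be $O(M^{-1/2})$ if the transport map were independent of the seeds. The critical number of seeds turns out to be
\[
M_\star=T\min\{B,\,1+\eta T\}.
\]

\section{Lower Bounds}
The results of this section hold in the range
\begin{equation}\label{eq:range}
T\ge2,\qquad \eta\le\frac1{4\lambda_+},\qquad \min\{B,\eta T\}\ge C\log T.
\end{equation}
The bound on $\eta$ makes every layer in (\ref{eq:map}) a diffeomorphism for Example \ref{ex}. Some lower bound on $\eta T$ is unavoidable, since for $B=\infty$ the usual coupling with the ideal run gives a gap of order at most $e^{O(\eta T)}/\sqrt M$.

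\subsection{Separation of the Two Implementations}

\begin{theorem}[Separation]\label{thm:sep}
For every $\beta\in(0,1)$ there are $c,C>0$, depending only on $\beta$ and $l$, with the following property. Whenever $(T,\eta,B)$ satisfies (\ref{eq:range}), there are a network as in Example \ref{ex} and a training set of size $N\le T$ such that:
\begin{enumerate}
\item[(i)] With probability at least $1-\beta$ over the indices,
\[
\mu_T^g(f_j)\ge1-\beta\qquad\text{for all $j\le N$ and all }g\in[-1,1]^T.
\]
\item[(ii)] For each $1\le M\le cM_\star$, with probability at least $1-\beta$, fixed-seed SPGD ends with
\[
\hat\mu_T(f_j)\le-1+\beta\qquad\text{for at least $(1-\beta)N$ indices $j$}.
\]
\end{enumerate}
\end{theorem}

No margin exceeds $1$. Part (i) therefore says that ideal SPGD has zero training error and comes within $\lambda_+\beta$ of the global minimum of $\LS$. The same holds for the infinite ensemble built by resampled SPGD with one particle per iteration. It even holds for the infinite ensemble built by the failing run in (ii), so the seed gap of that run is close to its largest possible value $2$.

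The convergence theorem of \cite{ns} uses $\eta\asymp\epsilon$ and $T\asymp\epsilon^{-2}$. For these parameters and $B=\infty$, the threshold is $M_\star\asymp\epsilon^{-3}$. The next theorem describes what remains above the threshold.

\begin{theorem}[Lower bound on the seed gap]\label{thm:gap}
There are $c,C>0$, depending only on $l$, with the following property. If (\ref{eq:range}) holds and $M_\star\le M\le2^{c\min\{B,\eta T\}}$, then there are a network as in Example \ref{ex}, a training set and a training input $x$ such that
\[
\E\,\Delta_T(x)\ge c\sqrt{\frac{M_\star}{M\log(2M/M_\star)}}.
\]
\end{theorem}

\subsection{The Hard Instance}
We describe the mechanism here and give the proofs in the Appendix. Write $\theta=(u,v)$. Most examples depend only on $v$. Their margin is near $-1$ to the left of a stationary point $v_*$ and rises to nearly $1$ on its right. Particles accumulate at $v_*$, and a tiny push lets them climb.

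The coordinate $u$ identifies the particle. An interval of the $u$-axis is cut into order $T$ blocks, each made of order $M_\star/T$ cells. Every block has a query example whose empirical margin encodes the numbers of seeds in all its cells. When this example is drawn, each particle of the block moves by an amount proportional to $\lambda(g_k)$. As $l$ is strictly convex, this displacement records the margin. A rare example then gives the push in $v$ to all particles, except those whose displacement says that their own cell is overrepresented.

In Theorem \ref{thm:sep}, a displacement can name only a small fraction of the cells in a block. Hence no choice of $g$ holds back much of $\mu_0$. But when there are far fewer seeds than cells, the named cells contain almost all the seeds. The displacements and the push are exponentially small in $M_\star/T$, and a training time of $\eta T$ is enough to amplify them.

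The offsets in Example \ref{ex} can be traded for a noncentered initialization. Take $B=\infty$, $d=3$, $\mu_0=\mathcal N((0,0,A),I_3)$, inputs $x=(\omega,\zeta/A)$, and $h(\theta,x)=\sigma(\theta^\top x)$. After recentering the third coordinate, $h$ and $\nabla_\theta h$ converge locally uniformly to their planar counterparts as $A\to\infty$. Since $T$ is fixed, $g$ ranges over a compact set and $M$ over a finite set, Theorem \ref{thm:sep} holds for large $A$ with $2\beta$ in place of $\beta$. This is the model of Example 1 in \cite{ns} with a different activation.

\section{Matching Upper Bound}
In this section $d$, $\mu_0$ and $h$ are arbitrary subject to Assumption \ref{ass}, and $C$ depends only on $l$ and $H$.

\begin{theorem}[Upper bound on the seed gap]\label{thm:up}
Fix the indices $j_0,\dots,j_{T-1}$, a step $k\le T$, an input $x$ and $\beta\in(0,1)$. With probability at least $1-\beta$ over the seeds,
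\[
\Delta_k(x)\le C\sqrt{\frac{M_\star+\log(1/\beta)}{M}}.
\]
\end{theorem}

Thus Theorem \ref{thm:sep} is optimal up to a constant factor, and Theorem \ref{thm:gap} up to a factor $\sqrt{\log(2M/M_\star)}$.

The theorem does not say that fixed-seed SPGD follows the ideal run. It says that it follows an infinite-ensemble run whose margins are slightly wrong. Call $g$ \emph{$\delta$-accurate} if $|g_k-\mu_k^g(f_{j_k})|\le\delta$ for all $k<T$.

\begin{corollary}[Transfer of robust guarantees]\label{cor:transfer}
Suppose that, with probability at least $1-\beta$ over the indices, every $\delta$-accurate $g$ satisfies $\LS(\mu_T^g)\le\mathcal L_0$. If $2^{-B}\le\delta$ and $M\ge C\delta^{-2}(M_\star+\log(N/\beta))$, then $\LS(\hat\mu_T)\le\mathcal L_0+\lambda_+\delta$ with probability at least $1-2\beta$.
\end{corollary}

By Theorem \ref{thm:sep}, the factor $M_\star$ cannot be reduced, even for guarantees that hold for every $\delta$.

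Next let $s_\mu=-N^{-1}\sum_j\lambda(\mu(f_j))\nabla f_j$. The local optimality condition of \cite{ns} is $\|s_\mu\|_{L^2(\mu)}=0$.

\begin{corollary}[Convergence without resampling]\label{cor:rate}
The infinite ensembles $\mu_k$ built by fixed-seed SPGD satisfy
\[
\frac1T\sum_{k=0}^{T-1}\E\|s_{\mu_k}\|^2_{L^2(\mu_k)}\le C\Bigl(\frac1{\eta T}+\eta+\frac{M_\star}M+4^{-B}\Bigr).
\]
\end{corollary}

For $B=\infty$, the iteration count $O(\epsilon^{-2})$ of the ideal method is therefore retained with $O(\epsilon^{-4})$ seeds.

Finally, the activations in our lower bounds have total variation bounded by an absolute constant. For such classifiers, two parameters are the fewest that allow the phenomenon.

\begin{proposition}[One parameter]\label{prop:one}
Let $d=1$ and $\eta\lambda_+H<1$, and suppose that every $h(\cdot,x)$ has total variation at most $V$. With probability at least $1-\beta$,
\[
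\sup_{k,x}\Delta_k(x)\le V\sqrt{\frac{\log(2/\beta)}{2M}}.
\]
\end{proposition}

\section{Conclusion}
Under the smoothness assumption of \cite{ns}, removing the resampling step from SPGD costs order $\eta T^2$ particles in the worst case, even on problems that one fresh particle per iteration solves. Two questions remain. We have not closed the logarithmic gap between Theorems \ref{thm:gap} and \ref{thm:up}. Also, our activation depends on $(T,\eta,B)$, and only its first two derivatives are bounded uniformly. The upper bound covers fixed analytic activations such as $\tanh$ on bounded inputs, but we do not know whether it is sharp for them.

\begin{thebibliography}{99}
\small
\bibitem{abbe} E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. In \emph{Advances in Neural Information Processing Systems 34}, 2021.
\bibitem{akl} I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{Conference on Learning Theory}, 2021.
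\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20, 2019.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{Advances in Neural Information Processing Systems 28}, 2015.
\bibitem{gb} M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
\bibitem{gwb} M. Glasgow, D. Wu, and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
\bibitem{hu} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{Symposium on Foundations of Computer Science}, 2014.
\bibitem{ks} P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. \emph{Journal of Computer and System Sciences}, 54, 1997.
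\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability}, 18, 1990.
\bibitem{mmm} S. Mei, T. Misiakiewicz, and A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. In \emph{Conference on Learning Theory}, 2019.
\bibitem{mmn} S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proceedings of the National Academy of Sciences}, 115, 2018.
\bibitem{ns} A. Nitanda and T. Suzuki. Stochastic particle gradient descent for infinite ensembles. arXiv:1712.05438.
\bibitem{ssk} M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
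\bibitem{wy} Y. Wang and J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thelemma}{\Alph{lemma}}
\part*{\Large Appendix}

\section{Construction of the Hard Instance}\label{sec:con}
Both lower bounds use one construction with different parameters.

\subsection{Parameters}
Fix an integer $L\ge20$. Let $c_L\in(0,1/9]$ be a small constant depending on $L$ and $l$, to be fixed in Section \ref{sec:dyn}. Set
\[
b=\lfloor c_L\min\{B,\eta T\}\rfloor,\quad \rho=2^{-b},\quad N=\lfloor T/L\rfloor,\quad J=\lfloor N/L^2\rfloor,\quad \gamma=1-1/L .
\]
By taking $C$ large in (\ref{eq:range}), we may assume that $T$ and $b$ exceed any given constant depending on $L$ and $l$. We use this without further comment to absorb constants into powers of $\rho$. We may also assume
\begin{equation}\label{eq:small}
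T\le\rho^{-1/50},\qquad b\le\rho^{-1/50},\qquad \eta\ge1/T,\qquad 2^{-B}\le\rho^9 .
\end{equation}

Let $n,m,M_0$ be positive integers, put $K=Jn$, and define
\[
Q=\bigl\{\mathbf N/M:\ 1\le M\le M_0,\ \mathbf N\in\mathbb Z_{\ge0}^n,\ \|\mathbf N\|_1\le\min\{m,M\}\bigr\}.
\]
Then $|Q|\le M_0\binom{n+m}{n}$. We will choose $n,m,M_0$ so that
\begin{equation}\label{eq:size}
K,\quad M_0,\quad \binom{n+m}{n}\ \le\ \rho^{-1/25}.
\end{equation}

Let $e_\alpha=-L+2L\alpha/K$. For $\alpha=1,\dots,K$ define the \emph{cell} $I_\alpha$, its right endpoint and its mass by
\[
\bar u_\alpha=e_\alpha-4\rho,\qquad I_\alpha=[e_{\alpha-1}+4\rho,\ \bar u_\alpha],\qquad p_\alpha=\mu_0(I_\alpha\times\R).
\]
For some $c'>0$ depending only on $L$, we have $c'/K\le p_\alpha\le L/K$. Divide the cells into \emph{blocks} $\mathcal B_1,\dots,\mathcal B_J$ of $n$ consecutive cells. If $\alpha$ is the $i$-th cell of its block and $\mathbf q\in\R^n$, then $q_\alpha$ denotes the $i$-th entry of $\mathbf q$.

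\subsection{Codes}
For $\mathbf a\in[0,1]^n$, integers $1\le s\le T$ and $0\le t\le T$, and $\mathbf q\ge0$ with $\|\mathbf q\|_1\le1$, put
\[
z(s,t,\mathbf q)=\eta\bigl\{s\rho^5\lambda(\gamma)+t\rho^7\lambda(\gamma+\rho^3\mathbf a^\top\mathbf q)\bigr\}\in[0,\rho^4].
\]

\begin{lemma}\label{lem:code}
There is $\mathbf a\in[0,1]^n$ such that, for $\mathbf q,\mathbf q'\in Q$,
\[
|z(s,t,\mathbf q)-z(s',t',\mathbf q')|\ge10\rho^{12}
\]
whenever $(s,t)\ne(s',t')$, or $t=t'\ge1$ and $\mathbf q\ne\mathbf q'$.
\end{lemma}
\begin{proof}
Distinct $\mathbf q,\mathbf q'\in Q$ differ by at least $M_0^{-2}$ in some entry. For uniformly random $\mathbf a$, the event $|\mathbf a^\top(\mathbf q-\mathbf q')|<\rho$ thus has probability at most $2\rho M_0^2$. By (\ref{eq:size}), $2\rho M_0^2|Q|^2<1$. Hence some $\mathbf a$ avoids all these events, and we fix it.

If $s\ne s'$, the difference is at least $\eta(\rho^5\lambda_--T\rho^7\lambda_+)$. If $s=s'$ and $t\ne t'$, it is at least $\eta\rho^7(\lambda_--2T\Lambda\rho^3)$. In the remaining case it is at least $\eta\rho^{11}\min_{[-1,1]}|\lambda'|$. Each bound exceeds $10\rho^{12}$ by (\ref{eq:small}).
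\end{proof}

The positions at which a particle will be denied the push are
\[
Z=\bigl\{\bar u_\alpha+z(s,t,\mathbf q):\ \alpha\le K,\ 1\le s,t\le T,\ \mathbf q\in Q,\ q_\alpha>p_\alpha\bigr\}.
\]

\subsection{Cutoffs and Slopes}
For $A\subset\R$ and $\varepsilon>0$, let $\chi_{A,\varepsilon}$ be the indicator of the $2\varepsilon$-neighborhood of $A$, mollified at radius $\varepsilon$. It takes values in $[0,1]$, equals $1$ within distance $\varepsilon$ of $A$, and vanishes at distance at least $3\varepsilon$. Its first two derivatives are $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$.

For a bounded interval $U=(U_-,U_+)$ and $\kappa\in[\rho,1]$, let $\psi^0(\xi)=\min\{\kappa,{\rm dist}(\xi,\R\setminus U)\}$. Let $\psi_{U,\kappa}$ be $(\psi^0-\rho^{31})_+$ mollified at radius $\rho^{31}$. This function is smooth, and
\[
(\psi^0-2\rho^{31})_+\le\psi_{U,\kappa}\le\psi^0,\qquad |\psi_{U,\kappa}'|\le1 .
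\]
A \emph{$U$-step} is an update $\xi\mapsto\xi+\eta\lambda\psi_{U,\kappa}(\xi)$ with $\lambda\in[\lambda_-,\lambda_+]$.

\begin{lemma}\label{lem:slope}
A $U$-step from $\xi\le U_+$ does not pass $U_+$. A nondecreasing sequence that starts at or above $U_-+\rho^{30}$ and includes $C_l(b+|U|/\kappa)/\eta$ $U$-steps ends at or above $U_+-\rho^{30}$. Here $C_l$ depends only on $l$.
\end{lemma}
\begin{proof}
The first claim follows from $\eta\lambda_+\le1$ and $\psi_{U,\kappa}(\xi)\le U_+-\xi$.

While the sequence is below $U_+-\rho^{30}$, we have $\psi^0\ge\rho^{30}$ and hence $\psi_{U,\kappa}\ge\psi^0/2$. According to which term attains the minimum in $\psi^0$, a $U$-step does one of three things:
\begin{itemize}
\item it multiplies $\xi-U_-\in[\rho^{30},1]$ by at least $1+\eta\lambda_-/2$;
\item it adds at least $\eta\lambda_-\kappa/2$ to $\xi$;
\item it multiplies $U_+-\xi\in[\rho^{30},1]$ by at most $1-\eta\lambda_-/2$.
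\end{itemize}
These can occur $O(b/\eta)$, $O(1+|U|/(\kappa\eta))$ and $O(b/\eta)$ times, respectively.
\end{proof}

\subsection{Training Examples}
Put
\begin{gather*}
v_*=2\sqrt b,\qquad \kappa'=\frac1{5L\sqrt b},\\
U_\alpha=(e_{\alpha-1},\bar u_\alpha),\qquad U'=(-3\sqrt b,v_*),\qquad U''=(v_*,v_*+1+2\gamma),
\end{gather*}
and define the gate
\[
W=\sum_\alpha\chi_{\{\bar u_\alpha\},\rho}-\chi_{Z,\rho^{12}}.
\]
Every point of $Z$ lies within $\rho^4$ of some $\bar u_\alpha$, so $0\le W\le1$. The examples have the following margin functions of $\theta=(u,v)$:
\begin{align*}
\text{climb:}\quad & G(v)=-\gamma+\int_{v_*}^v(\psi_{U',\kappa'}+\psi_{U'',1}),\\
\text{gather:}\quad & \gamma+\sum_\alpha\int_{-\infty}^u\psi_{U_\alpha,1},\\
\text{start:}\quad & \gamma+\rho^5\sum_\alpha(u-\bar u_\alpha)\chi_{\{\bar u_\alpha\},\rho}(u),\\
\text{query $r\le J$:}\quad & \gamma+\sum_{\alpha\in\mathcal B_r}\Bigl(\rho^3a_\alpha\chi_{I_\alpha,\rho}(u)+\rho^7\int_{-\infty}^u\chi_{\bar u_\alpha+[4\rho^6,\rho],\,\rho^6}\Bigr),\\
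\text{release:}\quad & \gamma+\rho^{14}\int_{-\infty}^{u+\rho^{14}v}W .
\end{align*}
The training set has one copy of release, $L$ copies of start, $L$ copies of each query, and $LJ$ copies of gather. The remaining examples, at least $(1-3/L)N$ of them, are copies of climb.

Each function above is a profile $\sigma_i$, $1\le i\le J+4$, evaluated at $\theta^\top\omega_i$, where $\omega_i$ is $(0,1)$, $(1,0)$ or $(1,\rho^{14})$. The two slopes in $G$ have integrals at most $1/L$ and $2\gamma$, so $-1\le G\le\gamma$. The gather profile takes values in $[\gamma,\gamma+L^2/K]\subset[\gamma,1]$. All other profiles lie within $\rho$ of $\gamma$. The first two derivatives are bounded by $1$ for climb and gather, and are $O(\rho)$ for the others.

To obtain a single activation, let $R=3v_*$. Every $\sigma_i'$ has compact support in $(-R,R)$. Define $\sigma(4iR+\xi)=\sigma_i(\xi)$ for $|\xi|\le R$, and $\sigma=0$ on $[0,R]$. Join consecutive pieces by smooth monotone steps across the gaps of length $2R$. Continue by a constant after the last piece, and extend to an odd function. Since $R$ is large, the steps can be chosen so that $|\sigma|,|\sigma'|,|\sigma''|\le1$. The total variation of $\sigma$ is bounded by an absolute constant.

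Profile $i$ is realized by the input $x=(\omega_i,4iR)$ with label $1$. Any copy may be replaced by $(-x,-1)$ without changing its margin function, so the labels can be balanced. The trajectories considered below satisfy $|u|,|v|\le v_*+4$, and in this region the margin functions are exactly those displayed above.

\section{Dynamics on the Hard Instance}\label{sec:dyn}
Call an initial point $(u,v)$ \emph{regular} if $|u|,|v|\le v_*$ and either $u$ lies in a cell or $|u|\ge L$. In the latter case call it \emph{outer}. Irregular points have $\mu_0$-mass at most $8K\rho+4e^{-2b}\le\rho^{0.8}$. For $M\le M_0$, all seeds are therefore regular with probability at least $1-\rho^{0.7}$.

\subsection{The Order of the Examples}
Extend the index sequence indefinitely. Let $k_1$ be the first start step, let $k_2$ be the first release step, and put $\tau=\lfloor T/L^3\rfloor$. Let $\mathcal E$ be the event that
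\[
\tau\le k_1<k_2<T-\tau
\]
and that gather and climb are each drawn at least $\tau/(4L)$ times among the first $\tau$ steps and also among the last $\tau$ steps of the run. Say that block $r$ is \emph{read} if query $r$ is drawn between $k_1$ and $k_2$. These events are independent of the seeds.

\begin{lemma}\label{lem:order}
$\Prob(\mathcal E)\ge1-6/L$, and $\Prob(\mathcal E\text{ holds and block $r$ is not read})\le1/L$ for each $r$.
\end{lemma}
\begin{proof}
Start or release occurs among the first $\tau$ steps with probability at most $(L+1)\tau/N\le3/L$. Release precedes start with probability $1/(L+1)$. No release occurs among the first $T-\tau$ steps with probability at most $e^{-L/2}\le1/L$. Gather and climb each have frequency at least $1/(2L)$. By the Chernoff bound, the four counting conditions fail with total probability at most $4e^{-\tau/(16L)}\le1/L$.

For the second claim, the first example after $k_1$ that is either release or query $r$ is release with probability $1/(L+1)$.
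\end{proof}

For each of the slopes on $U_\alpha,U',U''$ we have $|U|/\kappa\le25Lb$. Fix $c_L$ so small that $26C_lLb/\eta\le\tau/(4L)$. This is possible because $b\le c_L\eta T$. On $\mathcal E$, the first $\tau$ steps and the last $\tau$ steps then each contain enough steps for Lemma \ref{lem:slope}.

\subsection{Arbitrary Margin Estimates}
For a regular initial point, write $(u^k,v^k)$ for its image under $\phi_k^g$, and let $\xi^k=u^k+\rho^{14}v^k$. Call the point \emph{released} if $W(\xi^{k_2})=1$. Call it \emph{held} if $W(\xi^k)=0$ for all $k_2\le k<T$. For $k>k_1$ define
\[
z_{r,k}=\eta\rho^5\sum_{\substack{k_1\le k'<k\\ k'\text{ start}}}\lambda(g_{k'})
+\eta\rho^7\sum_{\substack{k_1<k'<k\\ k'\text{ query }r}}\lambda(g_{k'}).
\]

\begin{lemma}\label{lem:traj}
On $\mathcal E$, the following hold for every $g\in[-1,1]^T$ and every regular initial point.
\begin{enumerate}
\item[(a)] An outer point keeps its $u$-coordinate and is held.
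\item[(b)] If $u^0\in I_\alpha$ with $\alpha\in\mathcal B_r$, then $|u^k-\bar u_\alpha|\le\rho^4$ for $k\ge k_1$, and $|\xi^k-\bar u_\alpha-z_{r,k}|\le\rho^{13}$ for $k>k_1$.
\item[(c)] We have $-\gamma-\rho\le G(v^T)\le\gamma$. A held point has $G(v^T)\le-\gamma$, and a released point has $G(v^T)\ge\gamma-\rho$.
\item[(d)] In each block, at most $m$ cells contain regular points that are not released.
\end{enumerate}
\end{lemma}
\begin{proof}
Only climb and release steps move $v$, and both move it to the right. Climb steps do not carry it past the right end of $U''$, and a release step adds at most $\rho^{28}$. Hence $|v^k|\le v_*+4$. Together with the bounds on $u^k$ below, this shows by induction that the trajectory stays in the region where the displayed margin functions are valid.

(a) The profiles depending only on $u$ have zero slope for $|u|\ge L$. The gate $W$ vanishes outside $[-L+\rho,L-\rho]$, while $|\xi^k-u^k|<\rho$.

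(b) Every query profile has zero slope on $I_\alpha$, so only gather steps move $u$ before step $k_1$. Lemma \ref{lem:slope} gives $u^{k_1}\in[\bar u_\alpha-\rho^{30},\bar u_\alpha]$. Step $k_1$ adds $\eta\lambda(g_{k_1})\rho^5\ge5\rho^6$, which places $u$ in $\bar u_\alpha+[4\rho^6,\rho]$.

On this interval the $u$-derivative is $\rho^5$ for start, $\rho^7$ for query $r$, between $0$ and $\rho^{14}$ for release, and zero for every other example. The total displacement is at most $T\rho^5\le\rho^4$, so $u$ stays in the interval. It follows that
\[
|\xi^k-\bar u_\alpha-z_{r,k}|\le\rho^{30}+T\rho^{14}+(v_*+4)\rho^{14}\le\rho^{13}.
\]

(c) Lemma \ref{lem:slope} for $U'$ gives $v^{k_2}\in[v_*-\rho^{30},v_*]$. This proves the first claim, since $v$ is nondecreasing. A held point receives no push and remains in this interval. A released point moves by $\eta\lambda(g_{k_2})\rho^{28}\ge\rho^{29}$, and so passes $v_*+\rho^{30}$. By Lemma \ref{lem:slope} for $U''$, it ends at or above $U''_+-\rho^{30}$. The unsmoothed slope on $U''$ has integral $2\gamma$. Therefore $G(v^T)\ge\gamma-6\rho^{31}-\rho^{30}\ge\gamma-\rho$.

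(d) Suppose that a regular point of cell $\alpha\in\mathcal B_r$ is not released. By (b), the first sum in $W(\xi^{k_2})$ equals $1$, so $\xi^{k_2}$ is within $3\rho^{12}$ of $Z$. Using (b) again, we find $s,t\ge1$ and $\mathbf q\in Q$ with
\[
q_\alpha>p_\alpha,\qquad |z(s,t,\mathbf q)-z_{r,k_2}|\le4\rho^{12}.
\]
By Lemma \ref{lem:code}, at most one triple satisfies the last inequality for a given block. Its vector $\mathbf q$ has at most $m$ nonzero entries.
\end{proof}

\subsection{Reused Seeds}
Let $\hat q_\alpha$ be the fraction of seeds with $u^0\in I_\alpha$, and let $\hat{\mathbf q}_r=(\hat q_\alpha)_{\alpha\in\mathcal B_r}$. Call block $r$ \emph{light} if it contains at most $m$ seeds. For $M\le M_0$, a light block has $\hat{\mathbf q}_r\in Q$.

\begin{lemma}\label{lem:decode}
Let $g$ be generated by fixed-seed SPGD with $M\le M_0$. Suppose that $\mathcal E$ holds and all seeds are regular. Consider any regular point of a cell $\alpha\in\mathcal B_r$, whether or not it is a seed.
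\begin{enumerate}
\item[(a)] If block $r$ is not read, the point is released.
\item[(b)] If block $r$ is read and light, the point is held when $\hat q_\alpha>p_\alpha$ and released otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:traj}(a),(b) to the seeds. At every start step,
\[
|g_k-\gamma|\le\rho^5\rho^4+2^{-B}\le2\rho^9.
\]
At every query-$r$ step after $k_1$, the cutoff $\chi_{I_\alpha,\rho}$ equals $1$ on the seeds from cell $\alpha$ and $0$ on all other seeds. Hence
\[
|g_k-\gamma-\rho^3\mathbf a^\top\hat{\mathbf q}_r|\le2n\rho^8+2^{-B}\le\rho^7.
\]
Let $s\ge1$ and $t\ge0$ be the numbers of terms in the two sums defining $z_{r,k}$. Then $|z_{r,k}-z(s,t,\hat{\mathbf q}_r)|\le3\eta\Lambda T\rho^{14}\le\rho^{13}$, and so
\begin{equation}\label{eq:reg}
|\xi^k-\bar u_\alpha-z(s,t,\hat{\mathbf q}_r)|\le2\rho^{13}\qquad(k>k_1).
\end{equation}

In case (a), $t=0$ at $k=k_2$, and $z(s,0,\cdot)$ does not depend on its last argument. Lemma \ref{lem:code} and (\ref{eq:reg}) put $\xi^{k_2}$ at distance more than $3\rho^{12}$ from $Z$. Thus $W(\xi^{k_2})=1$.

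In case (b), $t\ge1$ for all $k\ge k_2$. If $\hat q_\alpha>p_\alpha$, then (\ref{eq:reg}) puts each such $\xi^k$ within $\rho^{12}$ of $Z$, so $W(\xi^k)=0$. Otherwise Lemma \ref{lem:code} again puts $\xi^{k_2}$ at distance more than $3\rho^{12}$ from $Z$.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Choose
\[
n=\lfloor b/50\rfloor,\qquad m=\lfloor n/L^2\rfloor,\qquad M_0=\lfloor K/L^4\rfloor.
\]
Then $\binom{n+m}n\le4^n\le\rho^{-1/25}$ and $M_0\le K\le Tb\le\rho^{-1/25}$, so (\ref{eq:size}) holds. Moreover, $M_0\ge cM_\star$ for some $c>0$ depending on $L$ and $l$.

(i) Suppose that $\mathcal E$ holds, and let $g$ be arbitrary. By Lemma \ref{lem:traj}(d), the points that are irregular or not released have mass at most
\[
\rho^{0.8}+\mu_0(|u|\ge L)+Jm\,\frac LK\le\frac3L .
\]
By Lemma \ref{lem:traj}(c), the margin of $\mu_T^g$ on climb is at least $\gamma-\rho-6/L\ge1-8/L$. Every other margin function is at least $\gamma-\rho$ along regular trajectories. Its margin is thus at least $\gamma-\rho-2\rho^{0.8}\ge1-8/L$. Finally, $\Prob(\mathcal E)\ge1-6/L$.

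(ii) Let $M\le M_0$, and let $\mathcal E'$ be the event that $\mathcal E$ holds and all seeds are regular. A cell containing a seed has $\hat q_\alpha\ge1/M>L/K\ge p_\alpha$. By Lemmas \ref{lem:traj}(a) and \ref{lem:decode}, on $\mathcal E'$ a seed is held unless it lies in a block that is not read or not light.

Condition on a given seed lying in block $r$. The number of other seeds in that block has mean at most $MnL/K\le n/L^3$. Since $m\ge n/(2L^2)$, Markov's inequality shows that the block fails to be light with probability at most $2/L$. Let $Y$ be the fraction of seeds that are not held. With Lemma \ref{lem:order}, we obtain $\E[Y\mathbf 1_{\mathcal E'}]\le3/L$.

Consequently, with probability at least $1-6/L-\rho^{0.7}-3/\sqrt L$, the event $\mathcal E'$ holds and $Y\le1/\sqrt L$. The margin of $\hat\mu_T$ on climb is then at most $-\gamma+2/\sqrt L$. Climb accounts for at least $(1-3/L)N$ examples. Taking $L$ large in terms of $\beta$ proves both parts.
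\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take $L=20$ and $\nu=\log_2(2M/M_\star)\ge1$. For a large constant $C_1$ depending only on $l$, choose
\[
n=\Bigl\lfloor\frac b{C_1\nu}\Bigr\rfloor,\qquad D=\frac MK,\qquad m=\lceil nD^2\rceil,\qquad M_0=M.
\]
We first check the parameters. If $c\le c_L/(2C_1)$, then $\nu\le\log_2M\le b/C_1$. In particular $n\ge1$, and for some $c_2\in(0,1)$ depending only on $l$,
\begin{equation}\label{eq:K}
\frac{c_2M_\star}{C_1\nu}\le K\le\frac{M_\star}{C_1\nu},\qquad C_1\le D\le\frac{C_1\nu2^\nu}{c_2}.
\end{equation}
Using $\binom{n+m}n\le(e(1+m/n))^n\le(9D^2)^n$, we get
\[
\log_2\binom{n+m}n\le n(4+2\log_2D)\le\frac b{C_1}\Bigl(8+2\log_2\frac{C_1}{c_2}\Bigr)\le\frac b{25}
\]
for large $C_1$. Also $K\le M\le2^{b/C_1}$. Thus (\ref{eq:size}) holds.

Let $x$ be a climb input, let $f$ be its margin function, and put $F=(\gamma-f\circ\phi_T^g)/(2\gamma)$. Since $2\gamma\ge1$,
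\[
\Delta_T(x)\ge(\hat\mu_0-\mu_0)(F).
\]
Everywhere $|F|\le2$. On $\mathcal E$, Lemma \ref{lem:traj}(c) shows that $F\ge0$ on regular points. It also shows that $F$ is within $\rho$ of $1$ on held points and within $\rho$ of $0$ on released points.

Now split $(\hat\mu_0-\mu_0)(F)$ over the blocks, the outer points and the irregular points, and apply Lemma \ref{lem:decode}. If $\mathcal E$ holds and all seeds are regular, then
\begin{equation}\label{eq:split}
\Delta_T(x)\ge X-2\sum_{r\text{ not light}}\ \sum_{\alpha\in\mathcal B_r}p_\alpha-\bigl|(\hat\mu_0-\mu_0)(|u|\ge L)\bigr|-O(\rho^{0.8}),
\end{equation}
where
\[
X=\sum_{r\text{ read and light}}\ \sum_{\alpha\in\mathcal B_r}(\hat q_\alpha-p_\alpha)_+\in[0,1].
\]

A block contains at most $LnD$ seeds on average, so it fails to be light with probability at most $L/D$. The two random terms subtracted in (\ref{eq:split}) therefore have expectations at most $2L/D$ and $M^{-1/2}$.

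To bound $X$ from below, note that $M\hat q_\alpha$ is binomial, with $p_\alpha\le1/2$ and mean at least $c'D\ge c'C_1$. A standard normal variable exceeds $1/\sqrt2$ with probability more than $0.23$. For large $C_1$, the Berry--Esseen theorem thus gives
\[
\Prob\Bigl(\hat q_\alpha-p_\alpha\ge\tfrac12\sqrt{p_\alpha/M}\Bigr)\ge\frac15 .
\]
With probability at least $1/5-L/D\ge1/10$, this event holds and the block of $\alpha$ is light. Independently, with probability at least $1-7/L\ge1/2$, the event $\mathcal E$ holds and this block is read. Hence
\[
\E[X\mathbf 1_{\mathcal E}]\ge\frac1{40}\sum_\alpha\sqrt{p_\alpha/M}\ge c_0D^{-1/2},\qquad c_0=\frac{\sqrt{c'}}{40}.
\]
The event that some seed is irregular costs at most $\rho^{0.7}$. Since $\rho^{0.7}\le M^{-1/2}=(KD)^{-1/2}$, we conclude that
\[
\E\,\Delta_T(x)\ge D^{-1/2}\bigl(c_0-2LD^{-1/2}-O(K^{-1/2})\bigr)\ge\frac{c_0}2\sqrt{\frac KM}
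\]
once $C_1$ and $T$ are large. The lower bound on $K$ in (\ref{eq:K}) completes the proof.
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:up}]
For $g,g'\in[-1,1]^T$, let $d_k=\sup_\theta\|\phi_k^g(\theta)-\phi_k^{g'}(\theta)\|_2$. By (\ref{eq:map}),
\[
d_{k+1}\le(1+\eta\lambda_+H)d_k+\eta\Lambda H\|g-g'\|_\infty,\qquad d_0=0 .
\]
Hence $g\mapsto h(\phi_k^g(\cdot),x)$ is Lipschitz for the supremum norms, with constant $A=H\Lambda\lambda_+^{-1}e^{\lambda_+H\eta T}$.

Let $\mathcal J$ be the class of these functions as $g$ ranges over $[-1,1]^T$, with entries restricted to multiples of $2^{-B}$ when $B<\infty$. This class does not depend on the seeds, and
\[
\Delta_k(x)\le\sup_{f\in\mathcal J}|\hat\mu_0(f)-\mu_0(f)|.
\]
Its covering numbers in the supremum norm satisfy
\[
N_\infty(\varepsilon,\mathcal J)\le\min\{1+A/\varepsilon,\ 2^{B+1}+1\}^T.
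\]
The entropy integral bound for classes bounded by $1$ \cite[Theorem 2.14.1]{vw} gives
\[
\E\sup_{f\in\mathcal J}|\hat\mu_0(f)-\mu_0(f)|\le\frac{C}{\sqrt M}\int_0^1\sqrt{1+\log N_\infty(\varepsilon,\mathcal J)}\,d\varepsilon\le C'\sqrt{\frac{M_\star}M}.
\]
Changing one seed changes the supremum by at most $2/M$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{2\log(1/\beta)/M}$ with probability at most $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transfer}]
Condition on the indices. Apply Theorem \ref{thm:up} with failure probability $\beta/(T+N)$ to the pairs $(k,x_{j_k})$, $k<T$, and $(T,x_j)$, $j\le N$. As $\log T\le M_\star$, all these gaps are at most $\delta/2$ with probability at least $1-\beta$. Rounding adds at most $\delta/2$, so the run is $\delta$-accurate. Finally, $l$ is $\lambda_+$-Lipschitz on $[-1,1]$, which gives $\LS(\hat\mu_T)\le\LS(\mu_T)+\lambda_+\delta$.
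\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Taylor's formula for $f_j$ and $l$ gives, for every $\xi\in L^2(\mu)$,
\[
\LS((id+\xi)_\sharp\mu)\le\LS(\mu)+\langle s_\mu,\xi\rangle_{L^2(\mu)}+\tfrac12(\lambda_+H+\Lambda H^2)\|\xi\|_{L^2(\mu)}^2 .
\]
Apply this with $\mu=\mu_k$ and $\xi=\eta\lambda(g_k)\nabla f_{j_k}$. Conditionally on the seeds and on $j_0,\dots,j_{k-1}$, the mean of $\xi$ is $-\eta(s_{\mu_k}+w_k)$, where
\[
\sup_\theta\|w_k(\theta)\|_2\le\Lambda H\Bigl(2^{-B}+\frac1N\sum_j\Delta_k(x_j)\Bigr).
\]
Integrating the tail bound of Theorem \ref{thm:up} gives $\E\,\Delta_k(x_j)^2\le CM_\star/M$. Since $-\langle s,s+w\rangle\le-\frac12\|s\|^2+\frac12\|w\|^2$, we obtain
\[
\E\LS(\mu_{k+1})\le\E\LS(\mu_k)-\frac\eta2\,\E\|s_{\mu_k}\|^2_{L^2(\mu_k)}+C\eta\Bigl(\frac{M_\star}M+4^{-B}\Bigr)+C\eta^2.
\]
Sum over $k$, divide by $\eta T/2$, and use $l(-1)\le\LS\le l(1)$.
\end{proof}

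\begin{proof}[Proof of Proposition \ref{prop:one}]
Every layer is an increasing bijection of $\R$, so $h(\phi_k^g(\cdot),x)$ has total variation at most $V$ for all $g$, $k$ and $x$. Integration by parts gives
\[
\Delta_k(x)\le V\sup_{\xi\in\R}\bigl|(\hat\mu_0-\mu_0)((-\infty,\xi])\bigr|.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, the supremum exceeds $\varepsilon$ with probability at most $2e^{-2M\varepsilon^2}$.
\end{proof}

\end{document}
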